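# On the Blind Zone of Hotelling-Type Tensor Deflation: A Sharp Bound for Correlated Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an order-$d$ asymmetric spiked tensor with $r$ nonnegatively correlated rank-one components, and ask how far above the limit of detectability a signal can lie while remaining invisible to Hotelling deflation. For asymptotically large dimensions, we show that any fixed number of deflation steps is indistinguishable from the deflation of pure noise until the spectral norm of the signal reaches the rank-one threshold. Detection by an arbitrary test is governed by another explicit norm. Our main result is that the ratio of the two thresholds is at most $r^{1/2-1/d}$, with equality for the matrix multiplication tensor. The ratio already exceeds one for two weakly correlated spikes of equal strength. For large $r$, deflation can miss a signal that is almost perfectly recoverable.

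## 1. INTRODUCTION

The spiked tensor model of [1] describes a rank-one signal hidden in a large Gaussian tensor, and its statistical limits are now well understood [2–5]. In the symmetric case, Jagannath, Lopatto and Miolane [5] proved that the best rank-one approximation becomes informative exactly when detection becomes possible. Several independent, hence nearly orthogonal, spikes were treated in [6].

Less is known for correlated spikes. Chevreuil and Loubaton [7] gave a sufficient condition for non-detectability, and the limiting mutual information follows from a general theorem of Chen, Mourrat and Xia [8]. Seddik, Guillaud and Decurninge [9] studied Hotelling deflation, which repeatedly subtracts a rank-one approximation. Assuming convergence, they derived equations for its singular values and alignments; see also [10, 11]. They read the phase diagram of the first step as a description of where a signal can be detected. This suggests a question that appears not to have been raised: *how much of what is detectable can deflation miss?*

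**Contribution:** We determine the exact thresholds of deflation and of detection, both in total variation. The second replaces the sufficient condition of [7] by a sharp one. We then bound their ratio by $r^{1/2-1/d}$ for all signals with nonnegative correlations. This bound is attained, with no loss in the constant, whenever $r$ is a $d$-th power. For $d=3$ the extremal example is the matrix multiplication tensor, whose decomposition by AlphaTensor [12] is the application cited in [9].

**Notations:** We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\mathcal A(u_1,\dots,u_d)=\langle\mathcal A,u_1\otimes\cdots\otimes u_d\rangle$, and $\|\mathcal A\|_{op}$ for the maximum of this contraction over unit vectors. Total variation distance and relative entropy are denoted by $\mathrm{TV}$ and $\mathrm{KL}$. Limits of random variables are in probability, and $[m]=\{1,\dots,m\}$.

## 2. MODEL AND MAIN RESULTS

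Fix $d\ge3$ and $r\ge1$. All modes have dimension $N\to\infty$, and $n=dN$. We observe

$$\mathcal T_1=\mathcal A+\mathcal Z,\qquad \mathcal A=\sum_{i=1}^r\beta_i\mathcal A_i,\qquad \mathcal A_i=x_{i,1}\otimes\cdots\otimes x_{i,d}.$$

Here $\mathcal Z$ has i.i.d. $\mathcal N(0,1/n)$ entries and the $x_{i,k}$ are unit vectors. The weights $\beta_i\ge0$ and the correlations $\alpha_{ijk}=\langle x_{i,k},x_{j,k}\rangle$ do not depend on $N$. Let $S_k=\operatorname{span}\{x_{i,k}:i\in[r]\}$.

The orientation of the signal is unknown, so we rotate each mode by an independent Haar orthogonal matrix. This does not affect the law of the singular values or alignments. Let $P_{\mathcal A}$ be the resulting law of $\mathcal T_1$, and $P_0$ the law of $\mathcal Z$.

**Deflation procedure:** At step $j$ we take a best rank-one approximation $\mathcal Y_j=\hat\lambda_j\hat u_{j,1}\otimes\cdots\otimes\hat u_{j,d}$ of $\mathcal T_j$, so that $\hat\lambda_j=\|\mathcal T_j\|_{op}$, and set $\mathcal T_{j+1}=\mathcal T_j-\mathcal Y_j$. The output of $K$ steps is $O_K=(\mathcal Y_1,\dots,\mathcal Y_K)$.

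**Outline of the approach:** Each threshold is a level set of a norm on the signal, so our question becomes one of comparing two norms. We make that comparison here and prove the two threshold theorems in Section 3.

**Definition 2.1.** Let $\varphi(q)=-q-\log(1-q)$, and let $q_c$ minimize $\varphi(q)/q^d$ on $(0,1)$. Set

$$\beta_c^2=\varphi(q_c)/q_c^d,\qquad \lambda_c=\beta_cq_c^{d/2}+\sqrt{d(1-q_c)}.$$

For a tuple $Q=(Q_1,\dots,Q_d)$ of symmetric operators $0\preceq Q_k\prec I$ on the spaces $S_k$, put

$$\xi(Q)=\langle\mathcal A,(Q_1\otimes\cdots\otimes Q_d)\mathcal A\rangle,\qquad c(Q)=\frac1d\sum_k\operatorname{tr}\varphi(Q_k).$$

The *detection norm* is defined by $\|\mathcal A\|_{det}^2=\sup_{Q\ne0}\xi(Q)/c(Q)$.

By eigenvalue interlacing, enlarging the $S_k$ does not change the supremum. For $d=3$ we have $q_c\approx0.645$, $\beta_c\approx1.207$ and $\lambda_c\approx1.657$.

**Theorem 2.2 (Threshold of deflation).** *Fix $K\ge1$.*

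*(i) If $\|\mathcal A\|_{op}<\beta_c$, then $\hat\lambda_j\to\lambda_c$ and $\langle x_{i,k},\hat u_{j,k}\rangle\to0$ for all $i,k$ and $j\le K$. Moreover, the total variation distance between the laws of $O_K$ under $P_{\mathcal A}$ and $P_0$ tends to $0$.*

*(ii) If $\|\mathcal A\|_{op}>\beta_c$, then $\hat\lambda_1\ge\lambda_c+(\|\mathcal A\|_{op}-\beta_c)q_c^{d/2}-o_P(1)$. Hence $\hat\lambda_1$ detects the signal.*

**Theorem 2.3 (Threshold of detection).** *If $\|\mathcal A\|_{det}<1$, then $\mathrm{TV}(P_{\mathcal A},P_0)\to0$. If $\|\mathcal A\|_{det}>1$, then $\mathrm{TV}(P_{\mathcal A},P_0)\to1$. In all cases,*

$$\limsup\ \mathbb E\|\mathcal A-\mathbb E[\mathcal A\mid\mathcal T_1]\|^2\le\|\mathcal A\|^2-\sup_Q\,[\xi(Q)-c(Q)].\tag{1}$$

**Width of the blind zone:** Along the ray $t\mathcal A$, detection starts at $t=1/\|\mathcal A\|_{det}$, while deflation reacts at $t=\beta_c/\|\mathcal A\|_{op}$. The ratio of these values is

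$$\gamma(\mathcal A)=\beta_c\|\mathcal A\|_{det}/\|\mathcal A\|_{op}.$$

Taking $Q_k=q_cu_ku_k^\top$ at a best rank-one approximation of $\mathcal A$ gives $\gamma\ge1$. If each $S_k$ has dimension $m$, taking $Q_k=q_cI$ gives

$$\gamma(\mathcal A)^2\ge\frac{\|\mathcal A\|^2}{m\|\mathcal A\|_{op}^2}.\tag{2}$$

Nonnegativity appears in two forms in [9]: mode by mode, and for the tensors $\mathcal A_i$. Our main result covers both.

**Theorem 2.4.** *Let $\mathcal A\neq0$.*

*(i) If all $\alpha_{ijk}\ge0$, then*

$$\gamma(\mathcal A)\le r^{\frac12-\frac1d}.$$

*For every integer $m\geq 1$, equality holds with $r=m^d$ for the matrix multiplication tensor*

$$\mathcal M_m=\sum_{a_1,\dots,a_d\in[m]}e_{a_1a_2}\otimes e_{a_2a_3}\otimes\cdots\otimes e_{a_da_1}.$$

*(ii) If only $\langle\mathcal A_i,\mathcal A_j\rangle\ge0$ is assumed, then*

$$\gamma(\mathcal A)\le r^{\frac12-\frac1{2d-2}}.$$

*Equality is attained for $r=m^{d-1}$ with $m\in\{2,4,8\}$. For every $r$, the bound is attained up to a factor depending only on $d$.*

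*Proof.* Put $\pi(Q)=\prod_k(\operatorname{tr}Q_k^d)^{1/d}$. Since $\beta_c^2q^d\le\varphi(q)$, the arithmetic–geometric mean inequality gives $\beta_c^2\pi(Q)\le c(Q)$. It therefore suffices to bound $\xi(Q)/\pi(Q)$. Under either hypothesis,

$$\beta_i\le\langle\mathcal A,\mathcal A_i\rangle\le\|\mathcal A\|_{op}.\tag{3}$$

*Step 1: a scaling property.* Let $x_1,\dots,x_r$ be unit vectors with nonnegative inner products, and let $w$ be a positive probability vector. We claim that there is a unit vector $u$ with $t_i=\langle u,x_i\rangle>0$ and

$$\sum_iw_i\,x_ix_i^\top/t_i^2\preceq I.\tag{4}$$

As in matrix scaling [13], maximize $\sum_iw_i\log\langle u,x_i\rangle$ over the unit vectors for which all these inner products are positive. The direction of $\sum_ix_i$ is one such vector. At a maximizer, $\sum_iw_ix_i/t_i=u$.

The Gram matrix of the vectors $\sqrt{w_i}\,x_i/t_i$ thus has the positive eigenvector $(\sqrt{w_i})_i$, with eigenvalue $1$. Its entries are nonnegative, so its spectral radius is $1$ by Perron–Frobenius. This is (4).

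*Step 2: a bound by the spectral norm.* Under the hypothesis of (i), any operators $B_k$ on $S_k$ satisfy

$$\Sigma:=\sum_i\beta_i\prod_k\|B_kx_{i,k}\|\le\|\mathcal A\|_{op}\prod_k\|B_k\|.\tag{5}$$

We may assume that the $\beta_i$ are positive and, by continuity, that the $B_k$ are invertible. Apply Step 1 in each mode with the same weights $w_i=\beta_i\prod_k\|B_kx_{i,k}\|/\Sigma$, obtaining $u_k$ and $t_{ik}$. Set $z_{ik}=\|B_kx_{i,k}\|^2/t_{ik}^2$. By (4), $\sum_iw_iz_{ik}\le\|B_k\|^2$. The function $z\mapsto\prod_kz_k^{-1/2}$ is convex, so

$$\|\mathcal A\|_{op}\ge\mathcal A(u_1,\dots,u_d)=\Sigma\sum_iw_i\prod_kz_{ik}^{-1/2}\ge\Sigma\prod_k\|B_k\|^{-1}.$$

*Step 3: proof of (i).* For a unit vector $x$, Jensen's inequality gives $\|Q_kx\|\le\|Q_k^{d/2}x\|^{2/d}$. Applying Hölder's inequality, then (3) and (5) with $B_k=Q_k^{d/2}$, we obtain

$$\begin{aligned}\xi(Q)&\le\|\mathcal A\|_{op}\sum_i\beta_i\prod_k\|Q_kx_{i,k}\|\\&\le\|\mathcal A\|_{op}\Big(\sum_i\beta_i\Big)^{1-\frac2d}\Big(\sum_i\beta_i\prod_k\|Q_k^{d/2}x_{i,k}\|\Big)^{\frac2d}\le r^{1-\frac2d}\|\mathcal A\|_{op}^2\,\pi(Q).\end{aligned}$$

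For equality, note that the correlations of $\mathcal M_m$ are $0$ or $1$. Also $\mathcal M_m(B_1,\dots,B_d)=\operatorname{tr}(B_1\cdots B_d)\le\prod_k\|B_k\|$, so $\|\mathcal M_m\|_{op}=1$. Its mode spaces have dimension $m^2$, and (2) gives $\gamma^2\ge m^{d-2}=r^{1-2/d}$.

*Step 4: proof of (ii).* Express $\mathcal A$ in eigenbases of the $Q_k$, with entries $A_a$ for $a=(a_1,\dots,a_d)$. Write $q_k$ for the $a_k$-th eigenvalue of $Q_k$. Every fiber of $\mathcal A$ has norm at most $\|\mathcal A\|_{op}$, so Hölder's inequality gives

$$\sum_aA_a^2\prod_kq_k^{d-1}\le\prod_l\Big(\sum_aA_a^2\prod_{k\ne l}q_k^d\Big)^{1/d}\le\|\mathcal A\|_{op}^2\,\pi(Q)^{d-1}.$$

By (3), $\sum_aA_a^2=\sum_i\beta_i\langle\mathcal A,\mathcal A_i\rangle\le r\|\mathcal A\|_{op}^2$. A second use of Hölder's inequality yields

$$\xi(Q)=\sum_aA_a^2\prod_kq_k\le r^{\frac{d-2}{d-1}}\|\mathcal A\|_{op}^2\,\pi(Q).$$

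For equality, take the form $\langle(\cdots(z_1z_2)\cdots)z_{d-1},z_d\rangle$ on the complex numbers, quaternions or octonions (see [14]). It has spectral norm $1$ and $m^{d-1}$ nonzero entries, all equal to $\pm1$. These give orthogonal rank-one terms, and (2) matches the bound.

For general $m$, split a standard Gaussian $m\times\cdots\times m$ tensor into its $m^{d-1}$ fibers along one mode. These are again orthogonal rank-one terms. The tensor typically has squared norm of order $m^d$ and squared spectral norm $O_d(m)$, so (2) matches the bound up to a constant. Other values of $r$ follow by adding terms of weight zero. ∎

The exponent in (i) persists for linearly independent spikes with arbitrarily weak correlations. In $\mathcal M_m$, replace $x_{i,k}$ by $\sqrt\alpha\,x_{i,k}+\sqrt{1-\alpha}\,f_i$, where $0<\alpha<1$ and the $f_i$ are new orthonormal vectors. Correlations between distinct spikes then lie in $[0,\alpha]$. Expanding gives $2^d$ tensors, each of spectral norm at most $1$ by Cauchy–Schwarz, with coefficients summing to at most $2^{d/2}$. Using the same $Q_k$ as before gives $\gamma\ge(\alpha/2)^{d/2}r^{1/2-1/d}$.

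**Corollary 2.5.** *Fix $0<\beta<\beta_c$ and $\varepsilon>0$. For $m$ large enough, the signal $\beta\mathcal M_m$ can be estimated with asymptotic relative mean squared error below $\varepsilon$. Yet no test based on a fixed number of deflation steps asymptotically beats random guessing.*

*Proof.* With $Q_k=qI$, (1) bounds the relative error by $1-q^d+\varphi(q)/(\beta^2m^{d-2})$. Take $q$ close to $1$, then $m$ large. The second claim is Theorem 2.2(i). ∎

**The case of two spikes and order 3:** The blind zone is already present in the example worked out in [9].

**Corollary 2.6.** *Let $r=2$, $d=3$, $\beta_1=\beta_2=\beta>0$ and $\alpha_{12k}=\alpha\in(0,1/4]$ for all $k$. Then $\gamma(\mathcal A)>1$.*

*Proof.* Identify each $S_k$ with $\mathbb R^2$ so that the two spikes are $(a,\pm b)$, with $a^2=(1+\alpha)/2$ and $b^2=(1-\alpha)/2$. The tensor is then symmetric, and Banach's theorem [15] gives

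$$\|\mathcal A\|_{op}^2=4\beta^2\max_{0\le t\le1}\big(a^3t^3+3ab^2t(1-t^2)\big)^2=\beta^2\Big(1+\frac{2\alpha^3-\alpha^4}{1-2\alpha}\Big)\le\beta^2\Big(1+\frac72\alpha^3\Big).$$

Take $Q_k=q_c\operatorname{diag}(1+\alpha/3,\,1-\alpha/3)$, and put $z=\alpha q_c/(3(1-q_c))$. Then

$$\xi(Q)=2\beta^2q_c^3\big[(1+\alpha^2/3)^3+(4\alpha/3)^3\big],\qquad c(Q)=2\varphi(q_c)-\log(1-z^2).$$

By (6) below, $\varphi(q_c)=q_c^2/(3(1-q_c))$ and $q_c<0.65$. Using $-\log(1-z^2)\le z^2/(1-z^2)$, we get $c(Q)\le2\varphi(q_c)(1+\alpha^2/2)$. Therefore

$$\gamma^2\ge\frac{1+\alpha^2+2\alpha^3}{(1+\alpha^2/2)(1+7\alpha^3/2)}>1.\qquad∎$$

## 3. DERIVATION OF THE THRESHOLDS

**Scalar identities:** Since $\varphi(q)=\sum_{j\ge2}q^j/j$, the ratio $q\varphi'(q)/\varphi(q)$ increases strictly from $2$ to $\infty$. Hence $q_c$ is unique, and

$$\frac{q^2}{d(1-q)}-\varphi(q)\ \text{ has the sign of }\ q-q_c.\tag{6}$$

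The function $w(q)=q^{2-d}/(1-q)$ decreases up to $(d-2)/(d-1)$ and increases afterwards. The quantity $d\varphi(q)/q^d$ is a weighted average of $w$ over $(0,q)$, and equals $w(q)$ at $q_c$. Consequently,

$$q_c>\frac{d-2}{d-1},\qquad w(q)\ge d\beta_c^2\quad\text{for }q\ge q_c.\tag{7}$$

For $s>0$ and $0<p<1$, let

$$\Psi(s,p)=\frac{s^2}2\Big(1+d\,\frac{1-p}p\Big)-\frac12\log(1-p),\qquad\psi(s)=\min_p\Psi(s,p).$$

The unique minimizer $p(s)$ solves $s^2=p^2/(d(1-p))$, and $s\psi'(s)-\psi(s)=\frac12[s^2-\varphi(p(s))]$. By (6), $\psi(s)/s$ has a unique minimum at $s_c=\beta_cq_c^{d/2}$, where $p(s_c)=q_c$ and $\psi(s_c)=s_c\lambda_c$. Define $\bar\psi(s)=s\lambda_c$ for $0\le s\le s_c$, and $\bar\psi(s)=\psi(s)$ for $s\ge s_c$.

**Bounds on the noise:** The limit of $\|\mathcal Z\|_{op}$ is known [16, 17]. We need a variant of the comparison used by Stojnic [18].

**Lemma 3.1.** *Let $G$ be a centered Gaussian process on a product of $d$ unit spheres in dimensions at most $N$. Suppose that it has variance $v/n$ and that $\mathbb E(G(u)-G(u'))^2\le n^{-1}\sum_ka_k\|u_k-u_k'\|^2$. With $\kappa=s_c(1-q_c)/(2q_c)$,*

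$$\mathbb E\max G\le\lambda_c+\frac{s_c}2(v-1)+\kappa\sum_k(a_k-1).$$

*Moreover, $\mathbb Ee^{ns\|\mathcal Z\|_{op}}\le e^{n\bar\psi(s)}$ for $s\ge0$.*

*Proof.* Put $a=\sum_ka_k$. Take an independent standard Gaussian scalar $g_0$ and independent standard Gaussian vectors $g_k$. The processes $\sqrt n\,G+\sqrt a\,g_0$ and $\sum_k\sqrt{a_k}\langle g_k,u_k\rangle+\sqrt v\,g_0$ have equal variances and ordered increments. Slepian's lemma and the inequality $b\|g_k\|\le b^2/(2p)+p\|g_k\|^2/2$ give

$$\frac1n\log\mathbb Ee^{ns\max G}\le\frac{s^2}2\Big(v+a\,\frac{1-p}p\Big)-\frac12\log(1-p).$$

The first claim follows by Jensen's inequality at $(s,p)=(s_c,q_c)$.

The process $\mathcal Z(u_1,\dots,u_d)$ satisfies the hypotheses with $v=a_k=1$, because $1-\prod_kt_k\le\sum_k(1-t_k)$ on $[-1,1]^d$. This proves the second claim for $s\ge s_c$. Jensen's inequality extends it to $s<s_c$. ∎

**Conditioning on the output:** Call a random tensor $\mathcal G$ *dominated* if $\mathbb Ef(\mathcal G)\le\mathbb Ef(\mathcal Z)$ for every convex $f$. Call $O_j$ *regular* if its $j$ factors are linearly independent in each mode. Let $E_j$ be the sum of the tangent spaces to the manifold of nonzero rank-one tensors at $\mathcal Y_1,\dots,\mathcal Y_j$.

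The next argument is related to the use of the Kac–Rice formula in selective inference [19]. It also uses Hargé's theorem [20]: a probability measure with a log-concave density relative to a Gaussian measure is smaller than that Gaussian in the convex order, once both are centered.

**Lemma 3.2.** *Fix the orientation of $\mathcal A$. Given a regular $O_j$, the conditional mean of $\mathcal T_1$ belongs to $\bigotimes_k(S_k+\operatorname{span}_{a\le j}\hat u_{a,k})$, and the centered tensor is conditionally dominated.*

*Let $\mathcal C_j$ be the conditional mean under $P_0$. It belongs to $\bigotimes_k\operatorname{span}_{a\le j}\hat u_{a,k}$ and satisfies $\|\mathcal C_j\|_{op}\le\hat\lambda_1$. On regular outputs, the likelihood ratio of $O_j$ relative to pure noise is at most*

$$\exp\Big(n\langle\mathcal C_j,\mathcal A\rangle-\frac n2\|\operatorname{Proj}_{E_j}\mathcal A\|^2\Big).\tag{8}$$

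*Proof.* At a regular tuple the $j$ tangent spaces are linearly independent. Indeed, since $d\ge3$, in bases extending the factors they are spanned by disjoint sets of basis tensors.

On the manifold of regular tuples, consider the field whose $a$-th component is the gradient in $\mathcal Y_a$ of $\frac12\|\mathcal T_1-\sum_{b\le a}\mathcal Y_b\|^2$. It is a nondegenerate Gaussian vector at each point. At a zero its derivative is block triangular, with symmetric diagonal blocks $H_a$ that are affine in $\mathcal T_1$.

For a fixed tuple, the tensors $\mathcal T_1$ for which every $\mathcal Y_a$ is a best approximation form an intersection of half-spaces $D$. The set $D$ lies in a translate of $E_j^\perp$, and $H_a\succeq0$ on $D$. Provided that the path is almost surely unique, the coarea (Kac–Rice) formula shows that the conditional density of $\mathcal T_1$ on this affine space is proportional to

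$$e^{-n\|\mathcal T_1-\mathcal A\|^2/2}\ \mathbf 1_D(\mathcal T_1)\prod_{a\le j}\det H_a(\mathcal T_1).\tag{9}$$

Degenerate zeros have probability zero by Sard's theorem.

Uniqueness follows by induction on $j$. Given a regular $O_{j-1}$, the tensor $\mathcal T_j$ has a density on a translate of $E_{j-1}^\perp$. The spectral norm is almost everywhere differentiable there, so two best approximations almost surely differ by an element of $E_{j-1}$. Suppose that one of them extends the path regularly. Projecting any two modes orthogonally to the previous factors annihilates $E_{j-1}$ but not that approximation. The two approximations therefore have proportional factors in all other modes. Varying the pair of modes shows that they coincide.

The factor multiplying the Gaussian in (9) is log-concave. By Hargé's theorem, the centered tensor is smaller in convex order than $\operatorname{Proj}_{E_j^\perp}\mathcal Z$, and hence than $\mathcal Z$. The law (9) is invariant under reflections in each mode that fix the signal and the output, which locates its mean. Also $\|\mathcal C_j\|_{op}\le\hat\lambda_1$ by convexity.

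Finally, the likelihood ratio equals $\mathbb E_0[e^{n\langle\mathcal T_1,\mathcal A\rangle-n\|\mathcal A\|^2/2}\mid O_j]$. Comparison with $\operatorname{Proj}_{E_j^\perp}\mathcal Z$ gives (8). ∎

**The first step:** By Gaussian concentration, the estimates of the next lemma also hold in probability.

**Lemma 3.3.** *For every signal,*

$$\liminf\mathbb E\|\mathcal A+\mathcal Z\|_{op}\ge\lambda_c+(\|\mathcal A\|_{op}-\beta_c)q_c^{d/2}.\tag{10}$$

*If $\mathcal X$ is a unit rank-one tensor and $0\le\beta<\beta_c$, then $\limsup\mathbb E\|\beta\mathcal X+\mathcal Z\|_{op}\le\lambda_c$. Also $\mathbb E\|\mathcal Z\|_{op}\to\lambda_c$.*

*Proof.* Let unit vectors $x_k\in S_k$ attain $\|\mathcal A\|_{op}$. Consider $u_k=\sqrt{q_c}\,x_k+\sqrt{1-q_c}\,v_k$, with unit $v_k\perp S_k$. The signal contributes $q_c^{d/2}\|\mathcal A\|_{op}$.

Put $\zeta(t)=(q_c+(1-q_c)t)^d$. Since $q_c>1/2$, the arithmetic–geometric mean inequality bounds the covariance of the noise:

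$$\frac1n\prod_k\big(q_c+(1-q_c)\langle v_k,v_k'\rangle\big)\le\frac1{nd}\sum_k\zeta(\langle v_k,v_k'\rangle).$$

Equality holds on the diagonal. As in [17, 18], Slepian's lemma therefore gives a lower bound by a sum of $d$ independent processes on single spheres.

By [21], a Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\zeta(\langle v,v'\rangle)$ has maximum $(1+o(1))\sqrt{N\zeta'(1)}$ whenever $\zeta'(1)>\zeta''(1)$. Its linear part plays the role of the external field there. This condition is the first inequality in (7). The noise thus contributes at least $\sqrt{d(1-q_c)}-o(1)$, which proves (10).

Next take $\mathcal A=\beta\mathcal X$ with Haar orientation. Let $p_k$ be the squared alignment of its $k$-th factor with $\hat u_{1,k}$, and put $s=\beta\prod_k\sqrt{p_k}$. In (8) we have $\mathcal C_1=\mathcal Y_1$, and

$$\|\operatorname{Proj}_{E_1}\mathcal A\|^2=s^2+\beta^2\sum_k(1-p_k)\prod_{l\ne k}p_l.$$

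Under pure noise, the $p_k$ are independent $\mathrm{Beta}(\frac12,\frac{N-1}2)$ variables, independent of $\hat\lambda_1$. By (8) and Lemma 3.1, their density under the spiked law is at most

$$Cn^{d/2}\,e^{n\Theta(p)}\prod_kp_k^{-1/2}(1-p_k)^{-3/2},\qquad\Theta(p)=\bar\psi(s)-\frac1d\sum_k\Psi(s,p_k).$$

The function $\Theta$ extends continuously to $[0,1)^d$ and is at most $C+\frac1{2d}\sum_k\log(1-p_k)$. It is negative whenever $p\ne0$:

- If $s=0$, then $\Theta\le\frac1{2d}\sum_k\log(1-p_k)<0$.
- If $0<s<s_c$, then $\Theta\le s\lambda_c-\psi(s)<0$.
- If $s\ge s_c$, then $\Theta\le0$. Equality would force all $p_k=p(s)\ge q_c$, and hence $\beta^2=w(p(s))/d\ge\beta_c^2$ by (7).

It follows that $p\to0$, so $\mathbb E\|\beta\mathcal X+\mathcal Z\|_{op}\le\mathbb E\|\mathcal Z\|_{op}+o(1)\le\lambda_c+o(1)$. Combining this with (10) and letting $\beta\uparrow\beta_c$ proves the last claim. ∎

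**The later steps:** In the next lemma, $V_k$ and $\mathcal B$ may be measurable with respect to a $\sigma$-field given which $\mathcal G$ is dominated. The hypotheses on them and on $\mathcal G$ need only hold on an event of that $\sigma$-field with probability tending to one.

**Lemma 3.4.** *Let $V_k$ be subspaces of bounded dimension, with projections $\Pi_k$. Let $\mathcal B\in\bigotimes_kV_k$ satisfy $\|\mathcal B\|_{op}\le\beta<\beta_c$, and let $\mathcal G$ be dominated. Suppose that a random unit rank-one tensor $\mathcal U=\bigotimes_ku_k$ satisfies $\langle\mathcal B+\mathcal G,\mathcal U\rangle\ge\lambda_c-o_P(1)$. Then $\Pi_ku_k\to0$ for every $k$, and the projection of $\mathcal G$ onto $\bigotimes_k(V_k+\mathbb Ru_k)$ is $\lambda_c\mathcal U+o_P(1)$.*

*Proof.* Let $f$ be convex and $O(1)$-Lipschitz, with $\mathbb Ef(\mathcal Z)\le b+o(1)$. Concentration gives $\mathbb E(f(\mathcal Z)-b)_+\to0$, so domination gives $f(\mathcal G)\le b+o_P(1)$. We apply this three times.

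First, fix $\beta'\in(\beta,\beta_c)$. Lemma 3.3 and a finite net of the unit rank-one tensors in $\bigotimes_kV_k$ give

$$\max_v\Big[\mathcal G(v_1,\dots,v_d)+\beta'\prod_k\|\Pi_kv_k\|\Big]\le\lambda_c+o_P(1).$$

Since $|\langle\mathcal B,\mathcal U\rangle|\le\beta\prod_k\|\Pi_ku_k\|$, this product tends to zero and $\langle\mathcal G,\mathcal U\rangle\to\lambda_c$.

Second, fix the projections $\Pi_kv_k$ and apply Lemma 3.1 with variance $1/n$ and $a_k=1-\|\Pi_kv_k\|^2$. Another finite net gives

$$\max_v\Big[\mathcal G(v_1,\dots,v_d)+\kappa\sum_k\|\Pi_kv_k\|^2\Big]\le\lambda_c+o_P(1).$$

Thus $\Pi_ku_k\to0$. As $\|\mathcal G\|_{op}=O_P(1)$, we may now assume that $u_k\perp V_k$.

Third, for $\mathcal V=\bigotimes_kv_k$ with $v_k\perp V_k$, let $\mathcal V'$ be obtained by replacing a given nonempty set of factors by given unit vectors of the corresponding $V_k$. Lemma 3.1 applies to $\langle\mathcal Z,\mathcal V\pm\varepsilon\mathcal V'\rangle$, with variance $(1+\varepsilon^2)/n$ and $a_k=1+\varepsilon^2$. Therefore

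$$\langle\mathcal G,\mathcal U\rangle+\varepsilon|\langle\mathcal G,\mathcal U'\rangle|\le\lambda_c+O(\varepsilon^2)+o_P(1).$$

Letting $\varepsilon\downarrow0$ shows that $\langle\mathcal G,\mathcal U'\rangle\to0$. This accounts for all the remaining coordinates of the projection. ∎

We also need to know that a bounded subtraction cannot lower the noise level. We use Chatterjee's idea that chaos produces many near-maximizers [22].

**Lemma 3.5.** *If $\|\mathcal B\|=O_P(1)$, with arbitrary dependence on $\mathcal Z$, then $\|\mathcal Z+\mathcal B\|_{op}\ge\lambda_c-o_P(1)$.*

*Proof.* Let $\mathcal U(\mathcal Z)$ be the maximizing unit rank-one tensor. Let $\mathcal Z_\theta=\theta\mathcal Z+\sqrt{1-\theta^2}\mathcal Z'$, where $\mathcal Z'$ is an independent copy. The Hermite expansion gives

$$R_n(\theta):=\mathbb E\langle\mathcal U(\mathcal Z),\mathcal U(\mathcal Z_\theta)\rangle=\sum_lb_{n,l}\theta^l,\qquad b_{n,l}\ge0,\quad\sum_lb_{n,l}=1.$$

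Given the first output $\mathcal Y_1$ of $\mathcal Z$, Lemma 3.2 shows that $\mathcal Z_\theta-\theta\mathcal Y_1$ is dominated. For $0<\theta<\beta_c/\lambda_c$, Lemma 3.4 therefore gives $R_n(\theta)\to0$. Each coefficient then tends to zero, so $R_n(\theta)\to0$ for every $\theta\in(0,1)$.

The tensor $\mathcal D=\mathbb E[\mathcal U(\mathcal Z_\theta)\mid\mathcal Z]$ is an average of unit rank-one tensors, and $\mathbb E\|\mathcal D\|^2=R_n(\theta^2)\to0$. Thus $\|\mathcal Z+\mathcal B\|_{op}\ge\langle\mathcal Z,\mathcal D\rangle-o_P(1)$. The nonnegative variable $\|\mathcal Z\|_{op}-\langle\mathcal Z,\mathcal D\rangle$ has mean $(1-\theta)\mathbb E\|\mathcal Z\|_{op}$. Letting $\theta\uparrow1$ finishes the proof. ∎

**From alignments to total variation:** Both threshold theorems use a local second-moment bound, in the spirit of [2, 4].

**Lemma 3.6.** *For every $b$ there is $\delta>0$ with the following property. Uniformly over deterministic $\mathcal B$ whose norm and mode ranks are at most $b$, the Haar-oriented signal satisfies*

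$$\mathbb E\big[e^{n\langle\mathcal B,\mathcal A\rangle}\mathbf 1\{\langle\mathcal B,\mathcal A\rangle\le\delta\}\big]\le1+o(1).$$

*Proof.* Put $R=\langle\mathcal B,\mathcal A\rangle$. Let $\omega$ be the largest cosine between $S_k$ and the $k$-th mode space of $\mathcal B$, over all $k$. Then $|R|\le b\|\mathcal A\|\omega^d$ and $\mathbb P(\omega>t)\le Ce^{-cnt^2}$. Hence $\mathbb Ee^{c'n|R|^{2/d}}$ is bounded for some $c'>0$, and $nR\to0$ because $d\ge3$. If $2\delta^{1-2/d}\le c'$, the integrand is bounded in $L^2$, and the claim follows. ∎

*Proof of Theorem 2.2.* Part (ii) is contained in Lemma 3.3.

For (i), first fix the orientation, and let $V_k^j=S_k+\operatorname{span}_{a\le j}\hat u_{a,k}$. We show by induction that $O_j$ is regular with probability tending to one, and that the projection of $\mathcal T_{j+1}$ onto $\bigotimes_kV_k^j$ is $\mathcal A+o_P(1)$. This is clear for $j=0$.

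Assume it for $j$ and condition on $O_j$. By Lemma 3.2, $\mathcal T_{j+1}=\mathcal B+\mathcal G$, where $\mathcal G$ is dominated and $\mathcal B$ is the conditional mean of the above projection. The bound $\|\mathcal T_{j+1}\|_{op}\le2^j\|\mathcal T_1\|_{op}$ provides uniform integrability, so $\mathcal B=\mathcal A+o_P(1)$.

Lemma 3.5 gives $\hat\lambda_{j+1}\ge\lambda_c-o_P(1)$. By Lemma 3.4, each $\hat u_{j+1,k}$ is asymptotically orthogonal to $V_k^j$, and $\hat\lambda_{j+1}\to\lambda_c$. The same lemma shows that the projection of $\mathcal T_{j+1}$ onto $\bigotimes_kV_k^{j+1}$ is $\mathcal A+\mathcal Y_{j+1}+o_P(1)$. This completes the induction and proves the claims on singular values and alignments.

Now randomize the orientation. When $O_K$ is regular and $\hat\lambda_1\le\lambda_c+1$, the tensor $\mathcal C_K$ has bounded norm and mode ranks. Choose $\delta$ accordingly in Lemma 3.6. Under $P_{\mathcal A}$, these two conditions and the condition $\langle\mathcal C_K,\mathcal A\rangle\le\delta$ hold with probability tending to one, since the alignments vanish. Averaging (8) over the orientation gives

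$$P_{\mathcal A}(O_K\in B)\le(1+o(1))\,P_0(O_K\in B)+o(1)$$

uniformly over measurable sets $B$. ∎

*Proof of Theorem 2.3.* Let $F_n(t)=n^{-1}\mathrm{KL}(P_{\sqrt t\mathcal A}\|P_0)$. We first show that

$$F_n(t)\to F(t):=\tfrac12\sup_Q\,[t\xi(Q)-c(Q)].\tag{11}$$

Theorem 1.1 of [8] concerns $X\in\mathbb R^{n\times m}$ with $\|X\|^2\le nm$, observed in standard Gaussian noise through $\sqrt{t/n^{d-1}}\,X^{\otimes d}C$ and $X\sqrt{2h}$. It assumes that the normalized log-likelihood ratio concentrates in $L^2$, locally uniformly in $(t,h)$. It also assumes that its mean at $t=0$ converges to a $C^1$ function $\chi(h)$. The limit of the mean at $h=0$ is then

$$\sup_{q\succeq0}\ \inf_{h\succeq0}\Big[\chi(h)-\langle q,h\rangle+\frac t2\langle CC^\top,q^{\otimes d}\rangle\Big].$$

Take $X=\sqrt n\operatorname{diag}(U_1,\dots,U_d)$, where $U_k$ is a Haar orthonormal frame of $S_k$. Let $C$ contain the coordinates of $\mathcal A$ in its block $(1,\dots,d)$, and zeros elsewhere.

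Given $X$, the normalized log-likelihood ratio is $O(n^{-1/2})$-Lipschitz in the standard Gaussian variables, and its law does not depend on $X$. It is locally Lipschitz in $(\sqrt t,\sqrt h)$, with a constant bounded in $L^2$. This gives the required concentration.

Polar decomposition couples $X$, at mean squared distance $O(1)$, to a matrix with i.i.d. $\mathcal N(0,d)$ entries in the same blocks. Wasserstein continuity of entropy in a Gaussian channel [23] shows that this replacement changes the mean at $t=0$ by $O(n^{-1/2})$. Hence

$$\chi(h)=\sum_k\Big[\operatorname{tr}h_{kk}-\frac1{2d}\log\det(I+2d\,h_{kk})\Big].$$

Restricting $h$ to be block diagonal shows that the supremum may be taken over $q=\operatorname{diag}(Q_k)$. For such $q$, the infimum of $\chi(h)-\langle q,h\rangle$ is $-c(Q)/2$ when all $Q_k\prec I$, and $-\infty$ otherwise. This proves (11).

The function $F_n$ is convex and vanishes at zero, and $2F_n'(1)=\mathbb E\|\mathbb E[\mathcal A\mid\mathcal T_1]\|^2$ [8, Section 2]. The inequality $F_n'(1)\ge F_n(1)$ gives (1).

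Let $\mathcal A'$ be an independent Haar-oriented copy of the signal. The likelihood ratio is

$$L(\mathcal T)=\mathbb E_{\mathcal A'}\,e^{n\langle\mathcal T,\mathcal A'\rangle-n\|\mathcal A\|^2/2}.$$

By invariance and Gaussian concentration, $\log L$ has fluctuations $O_P(\sqrt n)$ under $P_{t\mathcal A}$ for every $t$.

If $\|\mathcal A\|_{det}>1$, then $F(1)>0$. The event $\{\log L>nF(1)/2\}$ has probability tending to $1$ under $P_{\mathcal A}$, and to $0$ under $P_0$ by Markov's inequality.

If $\|\mathcal A\|_{det}<1$, choose $s>0$ with $F((1+s)^2)=0$. Nonnegativity of relative entropy gives

$$\mathbb E\log L(\mathcal T_1+s\mathcal A)\le nF_n((1+s)^2)=o(n),\qquad\mathbb E\log L(\mathcal T_1)\ge0.$$

The posterior average of $e^{ns\langle\mathcal A,\mathcal A'\rangle}$ equals $L(\mathcal T_1+s\mathcal A)/L(\mathcal T_1)$, and is therefore at most $e^{o_P(n)}$.

Let $L_\delta$ be the part of $L=L(\mathcal T_1)$ coming from $\langle\mathcal A,\mathcal A'\rangle\le\delta$. By Markov's inequality, $L_\delta/L\to1$ under $P_{\mathcal A}$. Integrating over the noise and using Lemma 3.6 gives $\mathbb EL_\delta\le1+o(1)$ for small $\delta$. Also $\mathbb EL^{-1}=1$.

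Choose $\varepsilon_n\to0$ so that the events $\Omega_n=\{L\le(1+\varepsilon_n)L_\delta\}$ have probability tending to one. Then

$$\mathbb E\big[(L+L^{-1}-2)\mathbf 1_{\Omega_n}\big]\le o(1).$$

Thus $L\to1$ under $P_{\mathcal A}$, and $\mathrm{TV}(P_{\mathcal A},P_0)=\mathbb E(1-L^{-1})_+\to0$. ∎

## 4. CONCLUSION

The threshold of Hotelling deflation depends on the signal only through its spectral norm, whereas an optimal test also exploits the directions that the spikes share. For nonnegative correlations this costs deflation a factor of at most $r^{1/2-1/d}$ in signal amplitude, and matrix multiplication attains that factor.

The analysis concerns equal mode dimensions, global rank-one approximations and a fixed number of steps. Both thresholds are statistical, and we make no claim about polynomial-time algorithms. It remains open how fast the number of steps must grow with $N$ before deflation reveals a signal in its blind zone.
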